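# The price of estimating principal components for the scalar coefficients in partially functional linear regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In partially functional linear regression, the effects of scalar covariates are usually estimated after adjusting for $s$ estimated principal component scores of a curve. We determine what is lost because the components must be estimated. Our setting is Gaussian, with $n$ subjects, known error variance, a fixed number of scalar covariates, and one fully observed curve with regularly spaced, polynomially decaying eigenvalues. The slope lies in the span of the first $s$ eigenfunctions. We find the efficiency bound for the scalar coefficients, and study all models in which this bound, the signal variance and the covariate variances are below a sufficiently large constant.

If $s\log^4n=o(n^{1/2})$, a weighted least squares estimator attains the bound, whereas the usual truncated estimator can miss it by an arbitrarily large factor. If $s/n^{1/2}\to\infty$ and $s\le n$, no estimator is uniformly root-$n$ consistent, even when the eigenvalues are known. For $s\log^3n=o(n)$, the minimax rate is $n^{-1/2}+s/n$ up to logarithmic factors, against $n^{-1/2}$ when the eigenfunctions are known. The results also correct the asymptotic variance derived by Kong et al. (2016).

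*Some key words:* Efficiency bound; Functional data; Minimax lower bound; Moment matching; Principal components.

## 1. INTRODUCTION

Principal component analysis is a standard way of bringing a curve into a regression (Hall & Horowitz, 2007). In the partially functional linear model
$$Y=\int_0^1X(t)\beta(t)\,dt+Z^{\mathrm T}\gamma+\epsilon, \tag{1}$$
one estimates $\gamma$ by regressing $Y$ on $Z$ and the first $s$ estimated scores of $X$. Shin (2009) proved asymptotic normality under smoothness conditions on $\beta$ and on the regression of $Z$ on $X$. Lv et al. (2023) obtained minimax rates for a kernel method with many scalar covariates.

Kong et al. (2016) allowed several curves and many scalar covariates. They chose $s$ large enough to make the omitted part of $\beta$ negligible, subject to $s^{2a+2}=o(n)$, where $a>1$ is the decay exponent of the eigenvalues. Their asymptotic variance contains a term $B_n$ that arises from estimating the eigenfunctions. This raises two questions. How much inflation of the variance is unavoidable? How large can $s$ be before the loss is more than an inflated variance?

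We answer both in a Gaussian model with one curve and a fixed number of scalar covariates, without requiring the retained coefficients of $\beta$ to decay. The unavoidable variance is the matrix $V$ in (2) below, and it is attainable for $s$ nearly as large as $n^{1/2}$. Beyond that point, every estimator has worst-case error of nearly the order $s/n$, even over models in which $V$ is bounded.

When $s$ is fixed, the calculation of $V$ is of the kind made for envelope models, in which a slope lies in a reducing subspace of the predictor covariance (Cook et al., 2013). Koltchinskii et al. (2020) treated efficient estimation of linear functionals of a well separated eigenvector. For a growing index $k$, the eigenfunction itself can be estimated with squared error of order $k^2/n$ and no better; see Wahl (2022), Jirak & Wahl (2023) and, for discretely observed curves, Yan & Yao (2026). These results do not determine the rate for $\gamma$, since estimating $\gamma$ does not require estimating any single eigenfunction. Our transition resembles the one found by Cai & Guo (2017) in sparse regression, but here the adjustment set is known up to the estimation of the eigenfunctions.

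The main lower bound starts from moment matching (Lepski et al., 1999), which Verzelen & Gassiat (2018) used for regression with an unknown covariance in dimension larger than $n$. Here the dimension is smaller than $n$ and the spectrum is prescribed. We place the difference between two covariance operators at the far end of a chain of randomly rotated subspaces, and show that its effect on the likelihood decays geometrically along the chain. The use of curvature of the orthogonal group to obtain such decay is familiar in lattice models (Shen et al., 2023).

Section 2 defines the estimators and § 3 states the results. Sections 4–6 contain the lemmas and proofs.

## 2. WEIGHTED PARTIALLY FUNCTIONAL LINEAR REGRESSION

### 2·1. Model and notation

We observe $n$ independent copies of $(Y,X,Z)$ from (1). The pair $(X,Z)$ is centred and jointly Gaussian, $Z$ has fixed dimension $q$, and $\epsilon\sim N(0,1)$ is independent of $(X,Z)$. The distribution and the truncation level $s=s_n\ge1$ may vary with $n$.

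Write $X=\sum_{k\ge1}w_k^{1/2}\zeta_k\phi_k$, where $w_1>w_2>\cdots>0$, the $\phi_k$ are orthonormal, and the $\zeta_k$ are independent standard normal variables. Define
$$\theta_k=w_k^{1/2}\langle\beta,\phi_k\rangle,\qquad \rho_k=E(Z\zeta_k),\qquad U=Z-\sum_{k\ge1}\rho_k\zeta_k .$$
Let $\Sigma=\mathrm{cov}(Z)$, $\Omega=\mathrm{cov}(U)$ and $\Omega_s=\Omega+\sum_{j>s}\rho_j\rho_j^{\mathrm T}$. The matrix $\Omega$ may be singular, as when a covariate is a linear summary of the curve. The central quantities are
$$T(y)=\sum_{k=1}^s\frac{\theta_k^2y^2}{(w_k-y)^2}\quad(0\le y<w_s),\qquad V=\Big\{\Omega+\sum_{j>s}\frac{\rho_j\rho_j^{\mathrm T}}{1+T(w_j)}\Big\}^{-1}. \tag{2}$$
To first order, $T(w_j)/n$ is the variance of the signal that leaks into the $j$th estimated component. Thus $V$ discounts the variation of $Z$ along each omitted component according to its contamination.

### 2·2. Estimation

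For a sample of $N$ subjects, let $Y_M$ be the response vector and $Z_M$ the $N\times q$ covariate matrix. Let $G$ be the $N\times N$ matrix with entries $\langle x_i,x_{i'}\rangle/N$, eigenvalues $\hat w_1\ge\hat w_2\ge\cdots$ and unit eigenvectors $\hat\psi_k$. For a weight function $m$, put
$$\hat\gamma(m)=\{Z_M^{\mathrm T}m(G)Z_M\}^{-1}Z_M^{\mathrm T}m(G)Y_M .$$
The usual truncated estimator $\hat\gamma_{\rm tr}$ uses the whole sample and replaces $m(G)$ by $I-\hat\Pi$, where $\hat\Pi=\sum_{k\le s}\hat\psi_k\hat\psi_k^{\mathrm T}$. We use the smooth cut-offs known as Butterworth filters,
$$m_y(x)=\{1+(x/y)^\nu\}^{-1},\qquad \nu=\big\lceil n/\{(n^{1/2}+s)\log^3n\}\big\rceil .$$
Our estimators use $s$ and the constant $L$ of § 3. Any undefined estimate is set to zero.

The preliminary estimator adjusts for as many components as possible while leaving a fixed amount of variation in $Z$. Split the sample into halves. From the first half compute
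$$\tilde y=\inf\big[y\ge\hat w_s/\log n:\ \lambda_{\min}\{Z_M^{\mathrm T}m_y(G)Z_M/N\}\ge1/(5L)\big],$$
and from the second half compute $\tilde\gamma=\hat\gamma(m_{\tilde y})$.

For the efficient estimator, set aside a pilot sample of $n_0=\lceil n/\log n\rceil$ subjects. From it compute $\tilde\gamma$, with $n_0$ in the role of $n$, and then
$$\hat\theta_k=n_0^{-1/2}\hat\psi_k^{\mathrm T}(Y_M-Z_M\tilde\gamma),\qquad \hat T(y)=\sum_{k=1}^s\frac{\hat\theta_k^2y^2}{(\hat w_k-y)^2},\qquad y_0=\frac{\hat w_s}{\log n},\qquad y_1=\frac{\hat w_s+\hat w_{s+1}}2 .$$
Let $\hat\pi$ be the probability measure on $[y_0,y_1]$ with $\hat\pi([y,y_1])=\{1+\hat T(y)\}^{-1}$ for $y_0<y\le y_1$, and let $\hat m=\int m_y\,\hat\pi(dy)$. From the remaining $n-n_0$ subjects compute $\hat\gamma_{\rm eff}=\hat\gamma(\hat m)$.

## 3. ASYMPTOTIC PROPERTIES

Fix $a>1$, $C_0\ge1$ and $L\ge1$. Let $\mathcal P(s,L)$ be the class of distributions in § 2·1 that satisfy the following conditions.

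(A1) For every $k\ge1$, $C_0^{-1}k^{-a-1}\le w_k-w_{k+1}\le C_0k^{-a-1}$.

(A2) The coefficients satisfy $\sum_{k=1}^s\theta_k^2\le L$, and $\theta_k=0$ for $k>s$.

(A3) The matrix $V$ exists, $\lambda_{\max}(V)\le L$ and $\lambda_{\max}(\Sigma)\le L$.

Condition (A1) is a two-sided form of the usual spacing condition. In (A2) it is enough that $n\sum_{k>s}\theta_k^2\to0$, since deleting such a tail changes the law of the sample by $o(1)$ in total variation. The undersmoothing condition of Kong et al. (2016) implies this. Condition (A3) gives $\lambda_{\min}(\Omega_s)\ge1/L$.

If the eigenfunctions were known, least squares on the true scores would be unbiased with covariance $\Omega_s^{-1}/(n-s-q-1)$. It would be root-$n$ consistent throughout $\mathcal P(s,L)$ for all $s\le n/2$. The first theorem gives the rate when they are unknown.

**THEOREM 1.** *(a) If $s\log^3n=o(n)$, then, uniformly over $\mathcal P(s,L)$,*
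$$\|\tilde\gamma-\gamma\|=O_p\{(n^{-1/2}+s/n)\log^3n\}.$$

*(b) There are an absolute constant $L_0$ and a constant $c=c(a,C_0)>0$ with the following property. Let $L\ge L_0$, $s\le n$, $s^2/n\to\infty$ and $\omega_n\in[0,1]$. Fix any eigenvalues satisfying (A1). Then*
$$\liminf_{n\to\infty}\ \inf_{\hat\gamma}\ \sup\ \mathrm{pr}\Big[\|\hat\gamma-\gamma\|\ge c\min\Big\{\frac{s}{n\log^3(s^2/n)},\ \frac1{(n\omega_n)^{1/2}}\Big\}\Big]\ge\frac38 .$$
*The infimum is over all estimators, and the supremum is over the members of $\mathcal P(s,L)$ with these eigenvalues and $\lambda_{\min}(\Omega)\ge\omega_n$.*

Take $\omega_n=0$, so that the second entry of the minimum is infinite. Together with the parametric lower bound, the theorem shows that the minimax rate is $n^{-1/2}+s/n$ up to logarithmic factors. Root-$n$ consistency fails however slowly $s^2/n$ diverges. For a fixed small $\omega_n=\omega$, the worst-case error is at least of order $(n\omega)^{-1/2}$, although $V$ remains below $L$.

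**THEOREM 2.** *Suppose that $s\log^4n=o(n^{1/2})$. The following limits hold in distribution along every sequence in $\mathcal P(s,L)$.*

*(a) We have $n^{1/2}V^{-1/2}(\hat\gamma_{\rm eff}-\gamma)\to N(0,I_q)$.*

*(b) If also $T(w_{s+1})=O(1)$, then $n^{1/2}V_{\rm tr}^{-1/2}(\hat\gamma_{\rm tr}-\gamma)\to N(0,I_q)$, where*
$$V_{\rm tr}=\Omega_s^{-1}+\Omega_s^{-1}\Big\{\sum_{j>s}T(w_j)\rho_j\rho_j^{\mathrm T}\Big\}\Omega_s^{-1}.$$

The next theorem shows that $V$ cannot be reduced, even locally and with known eigenvalues.

**THEOREM 3.** *Suppose that $s=o(n^{1/2})$ and $P_n\in\mathcal P(s,L)$. Fix a nonzero $\alpha\in\mathbb R^q$ and $h>0$. For large $n$ there are distributions $P_{n,t}\in\mathcal P(s,2L)$, $|t|\le hn^{-1/2}$, with $P_{n,0}=P_n$ and the same eigenvalues, whose parameters satisfy $V_t=V+o(1)$ and $\gamma_t=\gamma+O(n^{-1/2})$ uniformly in $t$. Every estimator $\hat\gamma$ satisfies*
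$$\liminf_{n\to\infty}\ \sup_t\ E_{n,t}\min\Big\{\frac{n(\alpha^{\mathrm T}\hat\gamma-\alpha^{\mathrm T}\gamma_t)^2}{\alpha^{\mathrm T}V\alpha},\ 4h^2\Big\}\ge\frac1{1+\pi^2/h^2}.$$

For example, let $q=1$, $\Omega=\rho_{s+1}^2=1/2$, $\rho_j=0$ for $j>s+1$, and $T=T(w_{s+1})$. The asymptotic variance with known eigenfunctions is $1$, while
$$V=\frac{2(1+T)}{2+T}<2,\qquad V_{\rm tr}=1+\frac T2 .$$
Some inflation is therefore unavoidable, but most of the inflation caused by truncation can be removed when $T$ is large.

We now compare these results with Kong et al. (2016). If $s\to\infty$ and $|\theta_k|\le Ck^{-\kappa}$ with $\kappa>1$, as their conditions require, then $T(w_{s+1})\to0$. Indeed, the terms with $k\le s/2$ vanish by dominated convergence, and the others total $O(s^{2-2\kappa})$. Hence $V$ and $V_{\rm tr}$ both equal $\Omega_s^{-1}+o(1)$, and there is no inflation. This agrees with Shin (2009). The exponent is sharp, since $\theta_s=1/s$ keeps $T(w_{s+1})$ away from zero. The slopes used in Theorem 1(b) do not obey such a decay condition with $\kappa>1$.

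The proof of their Theorem 2 gives instead the covariance $\Sigma^{-1}(\Sigma+B_n)\Sigma^{-1}$, in our normalization. This is not correct in general. Take $\beta=\phi_1$ and $Z=\rho\zeta_1+U$ with $\mathrm{var}(Z)=1$ and $0<\rho<1$. Their $B_n$ is zero, so their formula gives $1$, whereas $V=V_{\rm tr}=1/(1-\rho^2)$. Their expansion of the score equation has no term for the error in the estimated score coefficients, which contributes at first order when $Z$ is correlated with the retained scores.

Our upper bounds do not cover variable selection, growing $q$ or non-Gaussian data. The logarithmic gap in Theorem 1 remains open.

## 4. AUXILIARY LEMMAS

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $a,C_0,L,q$. Condition (A1) gives $w_k\asymp k^{-a}$. It also shows that $w_j/|w_j-w_k|$ is at most $Ck/|j-k|$ for $j\le2k$, $j\ne k$, and at most $C(k/j)^a$ for $j>2k$. Hence
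$$\sum_{j\ne k}\frac{w_j}{|w_j-w_k|}\le Ck\log(2k),\qquad \sum_{j\ne k}\frac{w_j^2}{(w_j-w_k)^2}\le Ck^2. \tag{3}$$

We use two known inequalities. First, let $\hat S$ be the sample second-moment operator of $N$ independent centred Gaussian elements of a separable Hilbert space with covariance $S$. For $t\ge1$, with probability at least $1-\exp(-t)$,
$$\|\hat S-S\|\le C\{(\|S\|x/N)^{1/2}+x/N\},\qquad x=\mathrm{tr}(S)+t\|S\|, \tag{4}$$
where $C$ is absolute (Koltchinskii & Lounici, 2017).

Second, the rotation group $SO(l)$, $l\ge3$, with the Hilbert–Schmidt metric has Ricci curvature $(l-2)/4$ (Anderson et al., 2010, Appendix F). Suppose that a smooth log-density with respect to Haar measure has Hessian at most $(l-2)/8$. The Bakry–Émery Poincaré inequality (Bakry et al., 2014, § 4.8) then gives
$$|\mathrm{cov}(f,g)|\le8(l-2)^{-1}\,\mathrm{Lip}(f)\,\mathrm{Lip}(g), \tag{5}$$
where Lip denotes the Lipschitz constant for the geodesic distance.

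It is convenient to treat $U$ and $\epsilon$ as components with eigenvalue zero. Write $U=\sum_{j=-q}^{-1}\rho_j\zeta_j$ with further independent standard normal $\zeta_j$. Put $\zeta_0=\epsilon$, $\rho_0=0$, $\theta_0=1$, $\theta_j=0$ for $j<0$, and $w_j=0$ for $j\le0$. Then $Z=\sum_j\rho_j\zeta_j$ and $Y-Z^{\mathrm T}\gamma=\sum_j\theta_j\zeta_j$. For a sample of size $N$, define
$$\chi_j=N^{-1/2}(\zeta_{1j},\ldots,\zeta_{Nj})^{\mathrm T},\qquad \chi(u)=\sum_ju_j\chi_j,\qquad e_{ij}=\chi_i^{\mathrm T}\chi_j-\delta_{ij},$$
so that $G=\sum_jw_j\chi_j\chi_j^{\mathrm T}$. Let
$$m[x,x']=\frac{xm(x)-x'm(x')}{x-x'},\qquad \|v\|_y^2=\sum_jv_j^2\min\Big(\nu,\frac y{|w_j-y|}\Big)^2,$$
with $m[x,x]$ defined by continuity.

Lemma 1 expands the bilinear forms in our estimators. It uses relative perturbations, in the spirit of Jirak & Wahl (2023), and remains valid when individual eigenfunctions cannot be estimated.

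**LEMMA 1.** *Assume (A1), $s\log^3n=o(n)$, $n/3\le N\le n$ and $w_s/(2\log n)\le y\le w_s$. Put $\kappa_n=\{\nu+s(\log n)^{1+1/a}\}n^{-1}\log n$, so that $\nu\kappa_n\to0$. For large $n$ and all deterministic square-summable $u,v$,*
$$\chi(u)^{\mathrm T}m_y(G)\chi(v)=\sum_ju_jv_jm_y(w_j)+R_1+R_2,\qquad R_1=\sum_{i,j}u_iv_jm_y[w_i,w_j]e_{ij},$$
*where*
$$(ER_1^2)^{1/2}\le Cn^{-1/2}(\log n)\|u\|\,\|v\|_y,\qquad (ER_2^2)^{1/2}\le C\|u\|(\kappa_n\|v\|_y+n^{-5}\|v\|).$$

Lemma 2 concerns the estimated weights. Write $\delta=w_s-w_{s+1}$ and $\bar y=w_s-\delta/4$.

**LEMMA 2.** *Assume (A1)–(A3) and $s\log^4n=o(n^{1/2})$.*

*(a) For a sample of size $N\ge n_0$, $\max_{k\le s+1}|\hat w_k-w_k|/|w_k-\bar y|=o_p(1)$.*

*(b) If the pilot estimator satisfies $\|\tilde\gamma-\gamma\|=o_p(1/s)$, then*
$$\sup_{0\le y\le\bar y}\Big|\frac{1+\hat T(y)}{1+T(y)}-1\Big|=o_p(1).$$

The last two lemmas are used for Theorem 1(b). Lemma 3 supplies two chains that differ only at their far end, and Lemma 4 shows that random rotations hide such a difference.

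**LEMMA 3.** *Let $r\ge1$ and $\tau>0$. Suppose that $|t_{-1}+\tau|\le\tau/(8r)$ and $|t_i-i^2\tau|\le\tau/(8r)$ for $i=0,\ldots,2r$. There are symmetric tridiagonal matrices $J_1,J_2$ of order $r+1$, differing only in the last diagonal entry, whose eigenvalues are the $t_i$ with odd and even $i$, respectively. The unit eigenvector of $J_1$ for $t_{-1}$ has squared first coordinate at least an absolute constant $c_*>0$.*

**LEMMA 4.** *Let $l\ge3$. Let $H_0,\ldots,H_{r-1},H_r^0,H_r^1$ be smooth functions on $SO(l)$, and let $\Psi_1,\ldots,\Psi_r$ be smooth functions on $SO(l)^2$. Suppose that all their second derivatives along unit-speed geodesics in each argument, pure or mixed, are at most $\Lambda\le(l-2)/32$ in absolute value. For $b=0,1$, define by Haar integration*
$$\Phi^b(O_0)=\log\int\exp\Big\{\sum_{j<r}H_j(O_j)+H_r^b(O_r)+\sum_{j=1}^r\Psi_j(O_{j-1},O_j)\Big\}\,dO_1\cdots dO_r .$$
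*Then $\mathrm{Lip}(\Phi^1-\Phi^0)\le4^{-r}\,\mathrm{Lip}(H_r^1-H_r^0)$.*

## 5. PROOF OF LEMMAS

*Proof of Lemma 1.* By continuity in mean square, we may take $u$ and $v$ finitely supported. Let ave denote the average over the $\nu$ complex roots of $z^\nu=-y^\nu$. Partial fractions give $m_y(x)=\mathrm{ave}\{z/(z-x)\}$. With $g_j=z/(z-w_j)$, it follows that $m_y[w_i,w_j]=\mathrm{ave}(g_ig_j)$.

For $x\ge0$ we have $|z-x|\ge|x-y|$ and $|z-x|\ge cy|\arg z|$. Therefore
$$\max_z|g_j|\le C\min(\nu,y/|w_j-y|),\qquad \mathrm{ave}|g_j|\le C\log n. \tag{6}$$
The $e_{ij}$ have variance at most $2/N$ and are uncorrelated for distinct unordered pairs. This and (6) give the bound on $R_1$.

Put $d_j=\max_z|g_j-1|$ and $d=\mathrm{diag}(d_j)$. Since $g_j-1=w_j/(z-w_j)$, we have $d_j\le\min(C\nu,w_j/|w_j-y|)$. Apply (3) at the index of the positive eigenvalue nearest to $y$, which is at most $Cs(\log n)^{1/a}$. This gives
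$$\mathrm{tr}(d)\le C\{\nu+s(\log n)^{1+1/a}\}.$$
By (4) with $t=20\log n$, the event $\mathcal E=\{\|d^{1/2}ed^{1/2}\|\le1/2\}$ has probability at least $1-n^{-20}$ for large $n$.

Define $S_{ij}$ by $\chi_i^{\mathrm T}z(z-G)^{-1}\chi_j=g_i\delta_{ij}+g_iS_{ij}g_j$. Substitution in $z(z-G)^{-1}=I+G(z-G)^{-1}$ yields
$$S_{ij}=e_{ij}+\sum_ke_{ik}(g_k-1)S_{kj}.$$
The sequence $d^{1/2}S_{\cdot j}$ is square summable, because $\sum_kd_k\|\chi_k\|^2<\infty$ almost surely. Let $\sigma_j=\|d^{1/2}e_{\cdot j}\|$. On $\mathcal E$, the last display gives first $\|d^{1/2}S_{\cdot j}\|\le2\sigma_j$ and then $|S_{ij}-e_{ij}|\le2\sigma_i\sigma_j$. By Minkowski's inequality, $(E\sigma_j^4)^{1/2}\le C\,\mathrm{tr}(d)/n$.

Thus $R_2=\sum u_iv_jR_{ij}$, where $R_{ij}=\mathrm{ave}\{g_ig_j(S_{ij}-e_{ij})\}$ satisfies, by (6),
$$\{E(R_{ij}^21_{\mathcal E})\}^{1/2}\le C\kappa_n\min(\nu,y/|w_j-y|).$$
The diagonal terms contribute at most $C\kappa_n\|u\|\,\|v\|_y$ in root mean square, by the Minkowski and Cauchy–Schwarz inequalities.

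Changing the sign of one $\chi_i$ preserves the joint law, $G$ and $\mathcal E$, and changes the sign of $R_{ij}=R_{ji}$ for $j\ne i$. Hence the off-diagonal variables $R_{ij}1_{\mathcal E}$ are orthogonal for distinct unordered pairs, and their contribution obeys the same bound.

Finally, $(ER_2^4)^{1/4}\le C\|u\|\,\|v\|$. This follows from $0\le m_y\le1$, the bound on $R_1$, and the equivalence of moments of Gaussian quadratic forms. The complement of $\mathcal E$ therefore contributes at most $Cn^{-5}\|u\|\,\|v\|$. $\square$

*Proof of Lemma 2.* In this proof, sequences are indexed by $j\ge1$. Let $W=\mathrm{diag}(w_j)$, and now let $d=\mathrm{diag}(w_j/|w_j-\bar y|)$. By (3), $\mathrm{tr}(d)\le Cs\log n$ and $\mathrm{tr}(d^2)\le Cs^2$. Hence $\varepsilon=\|d^{1/2}ed^{1/2}\|=o_p(1)$ by (4).

The sample covariance operator $W^{1/2}(I+e)W^{1/2}$ has the same nonzero eigenvalues as $G$, and lies between the operators $W\pm\varepsilon|W-\bar y|$. For $\varepsilon<1$ the maps $x\mapsto x\pm\varepsilon|x-\bar y|$ are increasing. The min–max principle gives $|\hat w_k-w_k|\le\varepsilon|w_k-\bar y|$, which proves (a).

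For (b), take $N=n_0$ and work on $\mathcal E=\{\varepsilon\le1/2\}$, where $\hat w_{s+1}<\bar y<\hat w_s$. We use the identity
$$(G-y)\chi(u)=\chi\{(W-y)u+Weu\}. \tag{7}$$
Given $v$ with $\|d^{1/2}v\|<\infty$, solve $\{\mathrm{sign}(W-\bar y)+d^{1/2}ed^{1/2}\}u'=d^{1/2}v$. Then $\|u'\|\le2\|d^{1/2}v\|$, and (7) gives $(G-\bar y)\chi(d^{1/2}u')=\chi(Wv)$. Since $\|\chi(d^{1/2}u')\|^2\le(\|d\|+1/2)\|u'\|^2$,
$$\|(G-\bar y)^{-1}\chi(Wv)\|\le Cs^{1/2}\|d^{1/2}v\|. \tag{8}$$

Fix $0<y\le\bar y$. Put $Q_y=\sum_{k\le s}y(\hat w_k-y)^{-1}\hat\psi_k\hat\psi_k^{\mathrm T}$ and $f=\sum_{k=1}^s\theta_k\chi_k$. Let $u_k=\theta_ky/(w_k-y)$ for $k\le s$ and $u_k=0$ otherwise, so that $\|u\|^2=T(y)$. By (7),
$$Q_yf=\chi(u)-(I-\hat\Pi)\chi(u)-y^{-1}Q_y\chi(Weu).$$
We treat the three terms in turn. The first satisfies $E(\|\chi(u)\|-\|u\|)^2\le C\|u\|^2/N$.

For the second, sign symmetry gives
$$E\{\|(I-\hat\Pi)\chi(u)\|^21_{\mathcal E}\}=\sum_ku_k^2E\{\|(I-\hat\Pi)\chi_k\|^21_{\mathcal E}\}.$$
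Now $(G-w_k)\chi_k=\chi(We_{\cdot k})$, and $|G-w_k|\ge|G-\bar y|$ on the range of $I-\hat\Pi$ for $k\le s$. By (8), the sum is at most $C\|u\|^2s^2N^{-1}\log n$.

The third term has norm at most $\|(G-\bar y)^{-1}\chi(Weu)\|$. By (8) and $E\|d^{1/2}eu\|^2\le2\,\mathrm{tr}(d)\|u\|^2/N$, it obeys the same bound in mean square. Altogether,
$$E\big[\{\|Q_yf\|-T(y)^{1/2}\}^21_{\mathcal E}\big]\le CT(y)s^2n^{-1}\log^2n. \tag{9}$$

For fixed $\eta>0$, divide $[0,\bar y]$ into intervals on which $1+T$ grows by a factor of at most $1+\eta$. Since $T(\bar y)\le Cs^2$, $O(\log n)$ intervals suffice. Apply (9) and a union bound at their endpoints, and use the monotonicity of $\|Q_yf\|$ in $y$. As $\eta$ is arbitrary, $(1+\|Q_yf\|^2)/\{1+T(y)\}\to1$ uniformly in probability.

Lastly, $\hat T(y)^{1/2}=\|Q_y\{f+\chi_0+N^{-1/2}Z_M(\gamma-\tilde\gamma)\}\|$. On $\mathcal E$, the Hilbert–Schmidt norm of $Q_{\bar y}$ is at most $Cs$. Since $\chi_0$ is independent of $G$, the last two summands contribute $O_p(sN^{-1/2})+O_p(s\|\tilde\gamma-\gamma\|)=o_p(1)$, uniformly in $y$. $\square$

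*Proof of Lemma 3.* Let $p_i=\prod_{j\ne i}|t_i-t_j|^{-1}$. A divided difference on $2r+2$ points annihilates polynomials $f$ of degree at most $2r$, so $\sum_i(-1)^ip_if(t_i)=0$. After normalization, the weights $p_i$ on the odd and on the even nodes therefore define probability measures $\mu_1,\mu_2$ with the same first $2r$ moments.

These measures have the same orthonormal polynomials $f_0=1,f_1,\ldots,f_r$. Let $J_b$ have entries $\int tf_i(t)f_j(t)\,\mu_b(dt)$. It is tridiagonal, its eigenvalues are the atoms of $\mu_b$, and the squared first coordinates of its unit eigenvectors are their masses. Only the entry $i=j=r$ involves a moment of order above $2r$.

It remains to bound $\mu_1(\{t_{-1}\})$, for which we may take $\tau=1$. For the exact nodes $-1,0,1,4,\ldots,4r^2$,
$$p_0=\frac1{\{(2r)!\}^2},\qquad p_i=\frac2{(1+i^2)(2r-i)!(2r+i)!}\le\frac{2p_0}{1+i^2}\quad(i\ge1),$$
and $p_{-1}=p_0\prod_{j=1}^{2r}(1+j^{-2})^{-1}\ge p_0\exp(-2)$. Thus $p_{-1}$ is at least a fixed fraction of $\sum_ip_i$. The permitted perturbations multiply each distance by a factor within $1\pm1/(4r)$, and so change each $p_i$ by a bounded factor. $\square$

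*Proof of Lemma 4.* Set $\Phi_r^b=H_r^b$ and
$$\Phi_{j-1}^b(O)=H_{j-1}(O)+\log\int\exp\{\Psi_j(O,O')+\Phi_j^b(O')\}\,dO',$$
so that $\Phi^b=\Phi_0^b$. Let $\partial$ denote differentiation in $O$ along a unit-speed geodesic. As a function of $O'$, $\partial\Psi_j$ has Lipschitz constant at most $\Lambda$.

We claim that every $\Phi_j^b$ has Hessian at most $3\Lambda$. This holds for $j=r$. If it holds for $j$, the exponent above has Hessian in $O'$ at most $4\Lambda\le(l-2)/8$. Then (5) applies to the corresponding law of $O'$, and
$$\partial^2\Phi_{j-1}^b=\partial^2H_{j-1}+E(\partial^2\Psi_j)+\mathrm{var}(\partial\Psi_j)\le2\Lambda+\frac{8\Lambda^2}{l-2}\le3\Lambda .$$

Put $f_j=\Phi_j^1-\Phi_j^0$. Let $E_t$ refer to the density proportional to $\exp\{\Psi_j(O,\cdot)+(1-t)\Phi_j^0+t\Phi_j^1\}$, to which (5) also applies. Then $f_{j-1}(O)=\int_0^1E_t(f_j)\,dt$, and
$$|\partial f_{j-1}|=\Big|\int_0^1\mathrm{cov}_t(f_j,\partial\Psi_j)\,dt\Big|\le\frac{8\Lambda}{l-2}\mathrm{Lip}(f_j)\le\frac14\mathrm{Lip}(f_j).$$
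Iteration proves the lemma. $\square$

## 6. PROOFS OF MAIN THEOREMS

*Proof of Theorem 1(a).* Consider any sequence in $\mathcal P(s,L)$. We have
$$w_s\lambda_{\min}\{(\chi_i^{\mathrm T}\chi_j)_{1\le i,j\le s}\}\le\hat w_s\le\Big\|\sum_{j\ge s}w_j\chi_j\chi_j^{\mathrm T}\Big\|,$$
so (4) gives $\hat w_s/w_s\to1$ in probability.

Let $\Gamma(y)=\sum_jm_y(w_j)\rho_j\rho_j^{\mathrm T}$ and $\hat\Gamma(y)=Z_M^{\mathrm T}m_y(G)Z_M/N$. Both are continuous and nondecreasing in $y$. Put $\underline y=w_s/(2\log n)$. Since $\|v\|_y\le\nu\|v\|$, Lemma 1 gives
$$\sup_{\underline y\le y\le w_s}E\|\hat\Gamma(y)-\Gamma(y)\|^2\to0. \tag{10}$$

Let $j_*$ be the least $j>s$ with $1+T(w_j)\le2L^2$, and let $y_*=w_{j_*}$. The bound $T(y)\le Ly^2/(w_s-y)^2$ and (A1) imply $y_*\ge cw_s$. By (A3),
$$\Omega+\sum_{j\ge j_*}\rho_j\rho_j^{\mathrm T}\ge V^{-1}-\frac{\Sigma}{2L^2}\ge\frac{I_q}{2L}.$$
Hence $\lambda_{\min}\{\Gamma(y_*)\}\ge1/(4L)$, and $\underline y\le\tilde y\le y_*$ with probability tending to one.

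Also, $\lambda_{\min}\{\Gamma(\tilde y)\}\ge1/(6L)$ with probability tending to one. This is immediate if the inequality holds at $\underline y$. Otherwise, apply (10) at a point where $\lambda_{\min}(\Gamma)=1/(6L)$; by monotonicity, $\tilde y$ exceeds this point with probability tending to one.

Condition on a first half with these properties, and write $y=\tilde y$. On the second half, $\hat\Gamma(y)^{-1}=O_p(1)$ and
$$\tilde\gamma-\gamma=\hat\Gamma(y)^{-1}N^{-1/2}Z_M^{\mathrm T}m_y(G)\chi(\theta).$$
Apply Lemma 1 with $u$ a coordinate sequence of $(\rho_j)$ and $v=\theta$. Here $\|\theta\|_y^2\le1+T(y)\le2L^2$. For $1\le k\le s$, Bernoulli's inequality gives $m_y(w_k)\le y/\{\nu(w_k-y)\}$, so the leading term is at most $CT(y)^{1/2}/\nu$. Consequently
$$\|\tilde\gamma-\gamma\|=O_p(\nu^{-1}+n^{-1/2}\log n+\kappa_n)=O_p(\nu^{-1}),$$
as required. $\square$

*Proof of Theorem 1(b).* Take $q=1$; for larger $q$, append independent standard normal covariates with zero coefficients. Constants in this proof depend only on $a$ and $C_0$.

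First, we choose the scales. Put $\lambda=s^2/n$ and
$$r=\lceil2\log\lambda\rceil,\qquad \eta=\frac{c_1s}{nr},\qquad \tau=\frac{\eta}{5r^2},\qquad l=\Big\lfloor\frac{c_2\eta s}r\Big\rfloor,$$
where $c_2$ and then $c_1$ are sufficiently small constants. Then $\eta\to0$, $l\asymp\lambda/r^2\to\infty$ and $s\tau/r\to\infty$. For large $n$, also $l\le\lambda\le n$ and
$$n\eta^2/l\le2c_1/c_2\le1. \tag{11}$$

The numbers $x_k=1-w_s/w_k$ decrease in $k$, vanish at $k=s$, and have spacing of order $1/s$ for $s/2\le k\le2s$. We can therefore select among them nodes $t_{-1},t_0=0,t_1,\ldots,t_{2r}$ as in Lemma 3. Only $t_{-1}$ has an index greater than $s$; call that index $j_*$. At least $c\eta s$ indices $k\le s$ have $x_k\le\eta$. For small $c_2$, we can choose $(r+1)(l-2)$ of them that are not nodes.

Second, we construct the distributions. Regard $\mathbb R^{(r+1)l}$ as $r+1$ layers $\mathbb R^l$, numbered $0,\ldots,r$. Let $D_0$ act as $J_1$ on the first coordinates of the layers, as $J_2$ on their second coordinates, and diagonally on the other coordinates, with the additional $x_k$ as entries. Define $D_1$ by exchanging $J_1$ and $J_2$.

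Both matrices are block tridiagonal with norm at most $\eta$, and they differ only in two diagonal entries of the last layer. Moreover, $D_1=PD_0P^{\mathrm T}$, where $P=\mathrm{diag}(P_0,\ldots,P_0)$ and $P_0\in SO(l)$ is a quarter turn in the first two coordinates.

For $b\in\{0,1\}$ and $O=\mathrm{diag}(O_0,\ldots,O_r)$, with $O_0=I$ and $O_j\in SO(l)$, let
$$\xi\sim N\{0,(I-OD_bO^{\mathrm T})^{-1}\}.$$
In a fixed orthonormal basis, take $w_s^{1/2}\xi$ as the coordinates of $X$ at the selected indices. Let the other coordinates be independent with variances $w_k$. Since $w_s/(1-x_k)=w_k$, the curve has exactly the prescribed eigenvalues.

Let $\xi_1,\xi_2$ be the first two coordinates in layer zero, and let $U\sim N(0,\omega_n)$ be independent of $X$. Put $\vartheta=\min\{\tau,(n\omega_n)^{-1/2}/4\}$, $\gamma_b=(-1)^b\vartheta$, and
$$Z=\xi_1+\xi_2+U,\qquad Y=\vartheta(\xi_1-\xi_2)+\gamma_bU+\epsilon .$$
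Then $Y-\gamma_0Z=-2\vartheta\xi_2+\epsilon$ when $b=0$, and $Y-\gamma_1Z=2\vartheta\xi_1+\epsilon$ when $b=1$. In each case the slope lies in the invariant subspace belonging to $J_2$, all of whose eigenvalues have indices at most $s$. Thus $\theta_k=0$ for $k>s$, $\sum_{k=1}^s\theta_k^2\le8\vartheta^2$ and $\mathrm{var}(Z)\le5$. By Lemma 3,
$$\rho_{j_*}^2\ge\frac{c_*}{1-t_{-1}}\ge\frac{c_*}2,\qquad T(w_{j_*})\le\frac{8\vartheta^2}{t_{-1}^2}\le32 .$$
Hence $V\le66/c_*$, and all these distributions belong to $\mathcal P(s,L_0)$ with $L_0=66/c_*$.

Third, we compare the two mixtures obtained by drawing $O_1,\ldots,O_r$ independently from Haar measure. Write $I+\Delta$ for the sample second-moment matrix of the $n$ copies of $\xi$. Allowing $O_0$ to vary, define
$$\Phi^b(O_0)=\log\int\exp\{(n/2)\,\mathrm{tr}(OD_bO^{\mathrm T}\Delta)\}\,dO_1\cdots dO_r .$$
Since $D_0$ and $D_1$ have the same eigenvalues, the log-likelihood ratio of the two mixture laws of the $\xi$-sample is $\Phi^1(I)-\Phi^0(I)$.

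Apply (4) to each pair of adjacent layers, and use (11). Under either mixture, with probability at least $1-r\exp(-l)\to1$, the blocks of $\Delta$ satisfy $\|\Delta_{ij}\|\le C(l/n)^{1/2}$ for $|i-j|\le1$. Work on this event. The exponent has the form in Lemma 4, with
$$H_j(O_j)=\tfrac n2\,\mathrm{tr}\{O_j(D_b)_{jj}O_j^{\mathrm T}\Delta_{jj}\},\qquad \Psi_j(O_{j-1},O_j)=n\,\mathrm{tr}\{O_{j-1}(D_b)_{j-1,j}O_j^{\mathrm T}\Delta_{j,j-1}\},$$
and only $H_r$ depends on $b$.

Unit-speed geodesics have the form $O_j\exp(tA)$, where $A$ is skew-symmetric with Hilbert–Schmidt norm one. Each second derivative is a sum of at most four traces, each containing two such factors. Hölder's inequality for traces therefore bounds it by $\Lambda=C\eta(nl)^{1/2}$. By (11), we can choose $c_1$ so that $\Lambda\le(l-2)/32$.

The matrix $D_1-D_0$ has Hilbert–Schmidt norm at most $3\eta$, so $\mathrm{Lip}(H_r^1-H_r^0)\le Cl$. Invariance of Haar measure gives $\Phi^1(O_0)=\Phi^0(O_0P_0)$, so $\Phi^1-\Phi^0$ has Haar mean zero. The diameter of $SO(l)$ is at most $\pi l^{1/2}$. Lemma 4 now yields
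$$|\Phi^1(I)-\Phi^0(I)|\le C4^{-r}l^{3/2}\le C\lambda^{3/2-2\log4}\to0 .$$
The two mixture laws of the $\xi$-sample are thus $o(1)$ apart in total variation.

Finally, reveal $U$ as well. Given the $\xi$-sample, the law of the remaining data does not involve $O$. The Kullback–Leibler divergence between its two versions is $2n\omega_n\vartheta^2\le1/8$. By Pinsker's inequality, the full mixtures are at most $1/4+o(1)$ apart in total variation. An estimator with error below $\vartheta$ identifies $b$ by its sign. Hence its error is at least $\vartheta$ with probability at least $3/8-o(1)$ under one of the constructed distributions. Since $\tau\asymp s/(n\log^3\lambda)$, the result follows. $\square$

*Proof of Theorem 2.* The assumption on $s$ gives $\nu/(s\log n)\to\infty$ and $\kappa_n=o(n^{-1/2})$. By Theorem 1(a), the pilot estimator has error $O_p(n^{-1/2}\log^{7/2}n)=o_p(1/s)$. By Lemma 2, we may condition on pilot samples for which
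$$\frac{w_s}{2\log n}\le y_0\le\frac{2w_s}{\log n},\qquad w_{s+1}+\frac\delta4\le y_1\le\bar y,\qquad \sup_{y\le\bar y}\Big|\frac{1+\hat T(y)}{1+T(y)}-1\Big|=o(1).$$

We first show that $\hat m(0)=1$ and
$$\sup_{x\ge w_s}\hat m(x)\le n^{-10},\qquad \sup_{j>s}\big|\hat m(w_j)\{1+T(w_j)\}-1\big|\to0,\qquad \int(1+T)^{1/2}\,d\hat\pi\le C. \tag{12}$$
The value at zero is immediate, and the first bound follows from $\hat m(x)\le(\bar y/w_s)^\nu\le\exp(-c\nu/s)$.

For the second, let $\ell$ be a standard logistic variable, so that $\hat m(x)=E\,\hat\pi([x\exp(\ell/\nu),\infty))$. Except with probability $2n^{-10}$, we have $|\ell|/\nu\le10\nu^{-1}\log n=o(1/s)$, and then $w_j\exp(\ell/\nu)<y_1$ for every $j>s$. Uniformly for $y\le y_1$, we have $\hat\pi([y,\infty))=\{1+o(1)\}/\{1+T(y)\}$; for $y\le y_0$ this holds because $T(y_0)\to0$. The derivative of $\log\{1+T(y)\}$ with respect to $\log y$ is at most $Cs$ on $(0,\bar y]$. Since also $1+T(w_j)\le Cs^2$, the second statement follows.

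The third follows from $\hat\pi\{(1+\hat T)^{1/2}\ge t\}\le t^{-2}$ for $t>\{1+\hat T(y_0)\}^{1/2}$.

Now integrate Lemma 1 against $\hat\pi$, with $N=n-n_0$. By (10) and (12),
$$Z_M^{\mathrm T}\hat m(G)Z_M/N=V^{-1}+o_p(1).$$
In the expansion of $N^{-1/2}Z_M^{\mathrm T}\hat m(G)\chi(\theta)$, the leading term is $O(n^{-10})$. By (12) and Minkowski's inequality, the remainder is $O_p(\kappa_n)$.

For the linear term, $\hat m[w_j,0]=\hat m(w_j)$. For $1\le k\le s$, the coefficient $\hat m[w_j,w_k]$ is $O(n^{-9})$ if $1\le j\le s$; for $j=k$ we use $|x\hat m'(x)|\le\nu\hat m(x)$. For other $j$ it equals $-\hat m(w_j)w_j/(w_k-w_j)+O(n^{-9})$. Therefore
$$N^{-1/2}Z_M^{\mathrm T}\hat m(G)\chi(\theta)=\frac1N\sum_{i=1}^N\ \sum_{j\notin\{0,\ldots,s\}}\hat m(w_j)\rho_j\zeta_{ij}\Big(\epsilon_i-\sum_{k=1}^s\frac{\theta_kw_j}{w_k-w_j}\zeta_{ik}\Big)+o_p(n^{-1/2}). \tag{13}$$
The summands over $i$ are independent and identically distributed, with mean zero and covariance
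$$\sum_{j\notin\{0,\ldots,s\}}\hat m(w_j)^2\{1+T(w_j)\}\rho_j\rho_j^{\mathrm T}=V^{-1}+o(1).$$
Their coordinates are Gaussian quadratic forms, so their fourth moments are bounded. Lyapunov's theorem and $N/n\to1$ prove (a).

For (b), use the whole sample and $y=(w_s+w_{s+1})/2$. By Lemma 2(a), $\|m_y(G)-(I-\hat\Pi)\|\le n^{-10}$ with probability tending to one. Also $T(y)\le CT(w_{s+1})=O(1)$, and $m_y(w_j)$ is within $n^{-10}$ of zero for $1\le j\le s$ and of one otherwise. The preceding argument applies with $\hat m=m_y$. It gives the denominator $\Omega_s+o_p(1)$, and the covariance in (13) becomes $\Omega_s+\sum_{j>s}T(w_j)\rho_j\rho_j^{\mathrm T}+o(1)$. This proves (b). $\square$

*Proof of Theorem 3.* Sequences are again indexed by $j\ge1$. Put $v=V\alpha/(\alpha^{\mathrm T}V\alpha)^{1/2}$ and $u_j=\rho_j^{\mathrm T}v$, so that $v^{\mathrm T}V^{-1}v=1$ and $\|u\|\le L$. Let $u^{(s)}$ retain the first $s$ entries of $u$. Choose $S>s$ with $\sum_{j>S}u_j^2\le1/n$. For $1\le k\le s<j\le S$, set
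$$c_{jk}=-\frac{u_j}{1+T(w_j)}\,\frac{\theta_kw_j}{w_k-w_j},\qquad A_{jk}=-A_{kj}=c_{jk}\frac{(w_jw_k)^{1/2}}{w_k-w_j},$$
and let all other entries of $A$ be zero.

Identify functions with their coordinates in the basis $(\phi_k)$. Under $P_{n,t}$, rotate the curve by $\exp(tA)$, keep the conditional law of $Z$ given the curve unchanged, and take
$$\gamma_t=\gamma+tv,\qquad \beta_t=\exp(tA)W^{-1/2}(\theta-tu^{(s)}).$$
The eigenvalues are unchanged, and $\beta_t$ lies in the span of the first $s$ rotated eigenfunctions.

Let $\tilde A=W^{1/2}AW^{-1/2}$. Its nonzero entries are $c_{jk}w_j/(w_k-w_j)$ and $-c_{jk}w_k/(w_k-w_j)$. Since $\sum c_{jk}^2\le\|u\|^2$, we have $\|\tilde A\|\le Cs$ and $\|t\tilde A\|=o(1)$. In the rotated basis, the loadings of $Z$ are $\exp(-t\tilde A)\rho$ and the slope coefficients are $\theta-tu^{(s)}$. Each $T(w_j)^{1/2}$ changes by at most $Cs|t|=o(1)$. Hence $V_t=V+o(1)$ and $P_{n,t}\in\mathcal P(s,2L)$ for large $n$.

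The score of the curve at $t=0$ is $\sum c_{jk}\zeta_j\zeta_k$. By rotation invariance, its Fisher information is $\sum c_{jk}^2$ for every $t$. The information in the response, given the covariates, is the second moment of the derivative of the regression function, namely
$$v^{\mathrm T}\Omega v+\big\|\exp(-t\tilde A)u+\tilde A(\theta-tu^{(s)})-u^{(s)}\big\|^2 .$$
The vector inside the norm is within $o(1)$ of its value at $t=0$. That value has entries zero for $j\le s$, $u_j/\{1+T(w_j)\}$ for $s<j\le S$, and $u_j$ for $j>S$. Adding
$$\sum_{j,k}c_{jk}^2=\sum_{s<j\le S}\frac{u_j^2T(w_j)}{\{1+T(w_j)\}^2},$$
we find that the information per subject is $v^{\mathrm T}V^{-1}v+o(1)=1+o(1)$, uniformly in $t$.

We have $t=\alpha^{\mathrm T}(\gamma_t-\gamma)/(\alpha^{\mathrm T}V\alpha)^{1/2}$. Given $\hat\gamma$, let $\hat t$ be the corresponding estimate of $t$, projected on $[-hn^{-1/2},hn^{-1/2}]$. Then $n(\hat t-t)^2$ is at most the loss in the theorem.

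The van Trees inequality bounds the Bayes mean squared error below by the reciprocal of the sum of the prior information and the average sample information (Gill & Levit, 1995). The squared cosine prior on this interval has information $n\pi^2/h^2$. Therefore
$$\sup_t\,nE_{n,t}(\hat t-t)^2\ge\{1+o(1)+\pi^2/h^2\}^{-1},$$
which completes the proof. $\square$
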